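# Clifford $M$-Hilbert-Schmidt Independence Criterion: Root-$n$ Accuracy in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert-Schmidt independence criterion (HSIC) measures the joint dependence of $M$ random variables by a norm in a tensor product of $M$ feature spaces. On $n$ samples its standard estimator takes time $Mn^2$. The Nyström estimator of Kalinke and Szabó keeps the rate $n^{-1/2}$ in time about $Mn^{3/2}$ when the joint distribution has a very small effective dimension. We show that time nearly linear in the size of the data suffices, with no assumption on how the components depend on each other. Each component may have a standard translation-invariant kernel in any dimension, or an arbitrary bounded kernel with polylogarithmic *marginal* effective dimension. Our main tool is a random feature for tensor products of rank-$r$ kernels, obtained by multiplication in a Clifford algebra. Its variance is at most $\sqrt{2r}$ for every $M$, whereas products of independent scalar features have variance exponential in $M$. A multilevel scheme turns it into an estimator that inherits the root-$n$ limit laws of the quadratic-time one. For Gaussian kernels we prove a matching lower bound: estimating the HSIC of $M$ real variables to accuracy $\varepsilon$ takes time $M/\varepsilon^2$, up to logarithmic factors.

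## 1 Introduction

Kernel mean embeddings represent probability distributions as points of a Hilbert space. The distance between the embedding of a joint distribution and that of the product of its marginals is HSIC (Gretton et al., 2005). It is defined for any number $M$ of components (Sejdinovic et al., 2013; Pfister et al., 2018), and with universal kernels it vanishes exactly under joint independence (Szabó and Sriperumbudur, 2018). The plug-in estimator converges at rate $n^{-1/2}$, which is minimax optimal (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026). This paper asks how much computation that accuracy requires.

Zhang et al. (2018) accelerated the case $M=2$ by approximating the two kernels separately. With $r$ features per component, the same approach needs $r^M$ features in general. Kalinke and Szabó (2023) avoided this blow-up by also applying the Nyström method to the joint embedding, and proved the rate $n^{-1/2}$ for their estimator. The number of landmarks they need is at least of order $\sqrt n$ and is governed by the effective dimension of the *joint* distribution.

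Leverage score sampling (Musco and Musco, 2017; Chatalic et al., 2025) and kernel thinning (Domingo-Enrich et al., 2023) reach near-linear time for smooth kernels and light-tailed data in fixed dimension. Their bounds contain powers of $\log n$ whose exponent grows with the joint dimension, and hence with $M$. Plain random Fourier features (Rahimi and Recht, 2007) avoid this dependence, but the general guarantee at accuracy $n^{-1/2}$ needs about $n$ of them. Subquadratic two-sample tests are known under smoothness or spectral conditions (Choi and Kim, 2024; Mukherjee and Sriperumbudur, 2025; Choi et al., 2026). Tensor sketches (Pham and Pagh, 2013; Ahle et al., 2020; Phillips and Tai, 2020) give relative error $\eta$ at a cost proportional to $n/\eta^2$, which is again quadratic at $\eta=n^{-1/2}$. Table 1 summarizes the closest results.

**Table 1:** Runtime that the available guarantees give for accuracy $n^{-1/2}$, without logarithmic factors and for components of constant dimension. $\mathcal N_X$ is the joint effective dimension and $\mathcal N$ is the largest marginal one.

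| Method | Runtime | Requirement |
|---|---|---|
| V-statistic | $Mn^2$ | none |
| Nyström $M$-HSIC (Kalinke and Szabó, 2023) | $Mn^{3/2}$ | $\mathcal N_X$ and $\mathcal N$ logarithmic |
| Leverage scores for the product kernel | $n\mathcal N_X^2$ or more | none |
| Random Fourier features | $Mn^2$ | translation-invariant kernels |
| Recursive tensor sketch (Ahle et al., 2020) | $M^2n^2$ | explicit features |
| **Clifford $M$-HSIC** | $Mn\mathcal N^2$ | none |
| **Clifford $M$-HSIC** | $Mn$ | translation-invariant kernels |

Our **contributions** are the following.

1. We construct an unbiased random feature for any tensor product of rank-$r$ kernels. Its variance bound does not depend on $M$, and its cost is linear in $M$ (Theorem 4.1).
2. We approximate the quadratic-time HSIC estimator to within $n^{-1/2}$ in time $\tilde O(Mn\mathcal N^2)$, which is the cost of $M$ separate Nyström approximations. For translation-invariant kernels the time is nearly linear in the size of the data, for every distribution and in every dimension (Theorems 4.2 and 4.3).
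3. We show that the dependence on both $M$ and the accuracy is optimal up to logarithms (Proposition 4.1).

The construction uses several known ideas. Representing unit vectors by anticommuting unitary matrices is due to Tsirelson (1987), and Chien et al. (2003) used Clifford algebras to reduce the variance of permanent estimators. The random test vector of Lemma 4.2 comes from the simulation of fermionic systems (Bravyi, 2005; Bravyi and Gosset, 2017). The estimation step combines block statistics (Zaremba et al., 2013), multilevel Monte Carlo (Giles, 2008) and soft thresholding (Donoho, 1995). To our knowledge, the resulting feature map and the runtime guarantees are new.

Section 2 fixes notation and Section 3 explains what limits the existing estimators. Section 4 presents the new estimator and its guarantees, and Section 5 gives applications. The proofs are in the appendix.

## 2 Notations

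We write $[M]=\{1,\dots,M\}$ and $t_+=\max(t,0)$. For symmetric matrices, $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite. Complex inner products are linear in the second argument. The notation $\tilde O$ hides a fixed power of $\log(Mn/(\varepsilon\delta))$, where $\varepsilon$ is the accuracy and $\delta$ the failure probability.

Let $X=(X_m)_{m=1}^M$, $M\ge2$, have law $\mathbb P$ on $\times_m\mathcal X_m$, with marginals $\mathbb P_m$. Each $\mathcal X_m$ carries a measurable real kernel $k_m$ with separable reproducing kernel Hilbert space and feature map $\phi_m$. The kernels are bounded, and scaled so that $k_m(x,x)\le1$. The product kernel $k=\otimes_mk_m$ has feature map $\phi(x)=\otimes_m\phi_m(x_m)$, and

$$\mathrm{HSIC}_k(\mathbb P)=\big\|\mathbb E\phi(X)-\otimes_{m=1}^M\mathbb E\phi_m(X_m)\big\|.$$

With $C_m=\mathbb E[\phi_m(X_m)\otimes\phi_m(X_m)]$, the $m$-th marginal effective dimension is $\mathcal N_{X_m}(\lambda)=\operatorname{tr}\big(C_m(C_m+\lambda I)^{-1}\big)$. The joint one, $\mathcal N_X(\lambda)$, is defined in the same way from $\phi$.

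Runtimes count exact operations on real numbers, including square roots and trigonometric functions. Drawing a uniform or normal random number, reading an entry of the data, and evaluating a component kernel in a Nyström step each count as one operation.

## 3 Existing HSIC Estimators

### 3.1 The V-Statistic and Its Nyström Approximation

Let $\hat{\mathbb P}_n$ be the empirical measure of an i.i.d. sample $x^1,\dots,x^n$ from $\mathbb P$. We view the sample as a table with $n$ rows and $M$ columns. The plug-in estimator is

$$\mathrm{HSIC}_k(\hat{\mathbb P}_n)=\Big\|\frac1n\sum_{i}\otimes_m\phi_m(x_m^i)-\otimes_m\frac1n\sum_i\phi_m(x^i_m)\Big\|.\tag{1}$$

Its square is the usual V-statistic, a function of the Gram matrices $\mathbf K_m=[k_m(x_m^i,x_m^j)]_{i,j\in[n]}$. Each of the $M+1$ empirical means in (1) has norm at most one and expected error at most $n^{-1/2}$. Replacing them one at a time gives

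$$\mathbb E\big|\mathrm{HSIC}_k(\hat{\mathbb P}_n)-\mathrm{HSIC}_k(\mathbb P)\big|\le (M+1)/\sqrt n.\tag{2}$$

Kalinke and Szabó (2023) project each of these means onto the span of $n'$ uniformly sampled landmarks, at cost $O(Mn'^3+Mnn')$. They obtain the rate $n^{-1/2}$ with $n'\approx\sqrt n$ if all $M+1$ effective dimensions are $O(\log(1/\lambda))$, and with $n'\approx n^{1/(2-\alpha)}$ if they are $O(\lambda^{-\alpha})$. The joint condition is the restrictive one. For independent components the joint eigenvalues are products of marginal eigenvalues, so geometric marginal spectra give $\mathcal N_X(\lambda)$ of order $\log^M(1/\lambda)$.

### 3.2 Products of Random Features

An alternative is to draw one scalar random feature per component and multiply them. This is done in streaming tests of independence (Indyk and McGregor, 2008; Braverman et al., 2010) and for polynomial kernels (Kar and Karnick, 2012; Wacker et al., 2024). The known variance bounds are exponential in $M$, and no choice of scalar features avoids this.

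**Lemma 3.1 (Products of scalar features).** Let $\xi_1,\dots,\xi_M$ be independent complex random functions on the unit sphere of $\mathbb R^r$ with $\mathbb E\,\overline{\xi_m(v)}\xi_m(v')=\langle v,v'\rangle$. Then there are unit vectors $v_1,\dots,v_M$ with

$$\mathbb E\Big|\prod_m\xi_m(v_m)\Big|^4\ge\Big(\frac{2r}{r+2}\Big)^M .$$

For $r\ge3$ the bound is at least $(6/5)^M$. The case $r=2$, which contains Fourier features, is exceptional because multiplication of complex numbers preserves norms. We next use a multiplication that has this property in every dimension.

## 4 Proposed HSIC Estimator

### 4.1 Clifford Features

Let $r$ be even, padding vectors with a zero if necessary. Put $D=2^{r/2}$ and $\mathcal F=(\mathbb C^2)^{\otimes r/2}\cong\mathbb C^D$. With the Pauli matrices $\sigma_x,\sigma_y,\sigma_z$, define for $l\in[r/2]$

$$\gamma_{2l-1}=\sigma_z^{\otimes(l-1)}\otimes\sigma_x\otimes I^{\otimes(r/2-l)},\qquad \gamma_{2l}=\sigma_z^{\otimes(l-1)}\otimes\sigma_y\otimes I^{\otimes(r/2-l)}.$$

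For $v\in\mathbb R^r$ let $\gamma(v)=\sum_av_a\gamma_a$. These matrices are Hermitian and satisfy

$$\gamma(u)\gamma(v)+\gamma(v)\gamma(u)=2\langle u,v\rangle I.\tag{3}$$

Let $\Omega=(1,0)^{\otimes r/2}\in\mathcal F$, and let $\mathbf S_1,\dots,\mathbf S_M$ be $r\times r$ diagonal matrices with independent uniform signs on their diagonals. For $\mathbf v=(v_1,\dots,v_M)\in(\mathbb R^r)^M$ set

$$\Psi(\mathbf v)=\gamma(\mathbf S_Mv_M)\cdots\gamma(\mathbf S_1v_1)\,\Omega .\tag{4}$$

**Lemma 4.1 (Norm-preserving compression).** For all $\mathbf v,\mathbf v'$,

$$\|\Psi(\mathbf v)\|=\prod_m\|v_m\|\quad\text{for every choice of signs},\qquad \mathbb E\langle\Psi(\mathbf v),\Psi(\mathbf v')\rangle=\prod_m\langle v_m,v_m'\rangle .$$

The dimension has dropped from $r^M$ to $2^{r/2}$. This is still too large to store, so we only compute inner products of $\Psi$ with a random test vector.

Draw a uniform permutation of $[r]$ and write it as a product of at most $r-1$ transpositions $(a\,b)$. Let $U$ be the corresponding product of the matrices $(\gamma_a-\gamma_b)/\sqrt2$. Independently, draw a uniform subset $T\subseteq[r]$, and let $\gamma_T$ be the product of the $\gamma_a$, $a\in T$, in increasing order. The test vector is $G=\gamma_TU\Omega$.

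**Lemma 4.2 (Moments of the test vector).** For every $W\in\mathcal F$,

$$D\,\mathbb E|\langle G,W\rangle|^2=\|W\|^2,\qquad D^2\,\mathbb E|\langle G,W\rangle|^4\le\sqrt{2r}\,\|W\|^4 .$$

**Lemma 4.3 (Computation).** Given $\mathbf v$ and the signs, a representation of $\Psi(\mathbf v)$ can be computed in time $O(Mr^2)$. From it, $\langle G,\Psi(\mathbf v)\rangle$ can be computed in time $O(r^3)$ for any test vector $G$.

The three lemmas, with polarization, give our first result.

**Theorem 4.1 (Random features for tensor products).** Let $G$ be independent of the signs. The feature $\xi(\mathbf v)=\sqrt D\,\langle G,\Psi(\mathbf v)\rangle$ is computable in time $O(Mr^2+r^3)$, and for every $M$

$$\mathbb E\,\overline{\xi(\mathbf v)}\xi(\mathbf v')=\prod_m\langle v_m,v'_m\rangle,\qquad \mathbb E|\xi(\mathbf v)|^4\le\sqrt{2r}\prod_m\|v_m\|^4 .$$

### 4.2 Estimating the Norm of a Mean

Bounded variance does not by itself give a fast estimator: evaluating $\varepsilon^{-2}$ features on $\varepsilon^{-2}$ points costs $\varepsilon^{-4}$. We remove one factor $\varepsilon^{-2}$ in two steps, which handle the randomness of $G$ and of $\Psi$ in turn.

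Call a random linear map $\Phi$ between finite-dimensional Hilbert spaces a *sketch* if

$$\mathbb E\|\Phi W\|^2=\|W\|^2\quad\text{and}\quad\mathbb E\|\Phi W\|^4\le2\|W\|^4\qquad\text{for all }W.\tag{5}$$

**Lemma 4.4 (Norm of a mean from a sketch).** Let $Z$ be a random vector with $\mathbb E\|Z\|^2\le1$. Suppose that drawing a sketch $\Phi$, and drawing $Z$ and computing $\Phi Z$, each take time at most $c$. For $\eta,\delta\in(0,1/2]$, one can estimate $\|\mathbb EZ\|$ to within $\eta$, with probability at least $1-\delta$, in time $O\big(c\,\eta^{-2}\log^2(1/(\eta\delta))\big)$.

The map $\Psi$ controls the norms of individual data points, but it need not satisfy (5) on their linear combinations. The signal may be carried by rare choices of the signs. The second step therefore examines many choices coarsely and a few choices accurately.

Let $\omega$ be random, let $\theta_\omega\in[0,1]$, and let $\theta=(\mathbb E\theta_\omega^2)^{1/2}$ be the target. Put

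$$J=\lceil\log_2(8/\varepsilon)\rceil,\qquad R_j=\lceil2^{11}J4^{-j}\varepsilon^{-2}\rceil\quad(j\in[J]).$$

Suppose that a subroutine, given $\omega$ and $j$, returns $\hat\theta_j(\omega)$ within $2^{-j}$ of $\theta_\omega$, except with probability at most $1/(16\sum_lR_l)$. Set $t_0=0$ and $t_j(\omega)=(\hat\theta_j(\omega)-2^{-j})_+$. With independent copies $\omega_{j,i}$ and fresh randomness in every call, define

$$\hat\theta=\Bigg(\sum_{j=1}^J\frac1{R_j}\sum_{i=1}^{R_j}\big[t_j(\omega_{j,i})^2-t_{j-1}(\omega_{j,i})^2\big]\Bigg)_+^{1/2}.\tag{6}$$

**Lemma 4.5 (Multilevel estimator).** For $\varepsilon\in(0,1/2]$, we have $|\hat\theta-\theta|\le\varepsilon$ with probability at least $3/4$.

Subtracting $2^{-j}$ makes $t_j$ an underestimate of $\theta_\omega$. The error in $\hat\theta^2$ is then proportional to $\theta$, so taking the square root loses nothing near independence.

### 4.3 Guarantees

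We say that $k_m$ has *$r$-dimensional features of cost $\tau_m$* if

$$k_m(x,x')=\mathbb E\big\langle v_m(x,\omega_m),v_m(x',\omega_m)\big\rangle,\qquad v_m(x,\omega_m)\in\mathbb R^r,\quad\|v_m(x,\omega_m)\|\le1,\tag{7}$$

where drawing $\omega_m$ and evaluating $v_m$ each take time at most $\tau_m$. Deterministic features are allowed.

**Theorem 4.2 (Norm of a signed mean embedding).** Let every $k_m$ satisfy (7), and put $\tau=\sum_m\tau_m$. Let $(w,Y)$ be a random element of $\mathbb R\times(\times_m\mathcal X_m)$ with $\mathbb Ew^2\le1$ that can be sampled in time $O(M+\tau)$. For $\varepsilon,\delta\in(0,1/2]$, one can estimate $\|\mathbb E[w\,\phi(Y)]\|$ to within $\varepsilon$, with probability at least $1-\delta$, in time

$$O\big((Mr^2+\tau)\,\varepsilon^{-2}\log^4(1/\varepsilon)\log(1/\delta)\big).$$

To apply this to HSIC, let $w$ be a uniform sign. If $w=1$, let $Y$ be a uniformly chosen row of the data. If $w=-1$, choose each $Y_m$ independently and uniformly from column $m$. Then

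$$\mathrm{HSIC}_k(\hat{\mathbb P}_n)=2\,\|\mathbb E[w\,\phi(Y)]\|.\tag{8}$$

Features are supplied for each component in one of two ways.

- **Fourier components.** Here $k_m$ is continuous and translation-invariant on $\mathbb R^{d_m}$, and its normalized spectral measure can be sampled in time $O(d_m)$. Gaussian and Laplace kernels are examples. By Bochner's theorem, (7) holds with $v_m(x,\omega)=\sqrt{k_m(0,0)}\,(\cos\langle\omega,x\rangle,\sin\langle\omega,x\rangle)$.
- **Nyström components.** Here the domain and the kernel are arbitrary. We replace $\mathbf K_m$ by a Nyström approximation $\tilde{\mathbf K}_m=\mathbf V_m\mathbf V_m^{\mathsf T}$, computed from column $m$ alone, and use the rows of $\mathbf V_m$ as features.

The next lemma shows that marginal accuracy is enough, however the components depend on each other.

**Lemma 4.6 (From marginal to joint error).** Suppose that $0\preceq\tilde{\mathbf K}_m\preceq\mathbf K_m\preceq\tilde{\mathbf K}_m+n\lambda\mathbf I$ for all $m$. Then replacing every $\mathbf K_m$ by $\tilde{\mathbf K}_m$ changes (1) by at most $2\sqrt{M\lambda}$.

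We call the resulting estimator *Clifford $M$-HSIC* and denote it by $\hat H$.

**Theorem 4.3 (Clifford $M$-HSIC).** Let $\varepsilon,\delta\in(0,1/2]$. Let $d$ be the total dimension of the Fourier components. Let

$$\mathcal N=1+\max_m\mathcal N_{X_m}\big(\varepsilon^2/(16M)\big),$$

where the maximum is over the Nyström components and is zero if there are none. With probability at least $1-\delta$,

$$\big|\hat H-\mathrm{HSIC}_k(\hat{\mathbb P}_n)\big|\le\varepsilon$$

and $\hat H$ is computed in time $\tilde O\big((n+\varepsilon^{-2})M\mathcal N^2+\varepsilon^{-2}d\big)$. For $\varepsilon=n^{-1/2}$ this is $\tilde O\big(n(M\mathcal N^2+d)\big)$.

**Proposition 4.1 (Lower bound).** Let $k_m(x,x')=e^{-(x-x')^2}$ on $\mathbb R$ for all $m$, and let $0<\varepsilon\le1/80$. Consider a randomized algorithm that adaptively reads at most $Q$ entries of a table with arbitrarily many i.i.d. rows from $\mathbb P$. Suppose that, for every $\mathbb P$, it estimates $\mathrm{HSIC}_k(\mathbb P)$ to within $\varepsilon$ with probability at least $2/3$. Then $Q\ge cM/\varepsilon^2$ for an absolute constant $c>0$.

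**Remark 1.**

- **Optimality.** In the setting of Proposition 4.1, a draw from $\mathbb P$ or from $\otimes_m\mathbb P_m$ takes $M$ entries of unused rows. Theorem 4.2 thus estimates the population HSIC in time $O(M\varepsilon^{-2}\log^4(1/\varepsilon))$. This determines the time complexity of Gaussian HSIC estimation up to the factor $\log^4(1/\varepsilon)$.
- **Comparison with Nyström $M$-HSIC.** If the marginal effective dimensions are uniformly polylogarithmic, accuracy $n^{-1/2}$ takes time $\tilde O(Mn)$, with no condition on $\mathcal N_X$. If they are $O(\lambda^{-\alpha})$, it takes time $\tilde O((Mn)^{1+2\alpha})$. The exponent $1+2\alpha$ is below the exponent $3/(2-\alpha)$ of Section 3.1 for all $\alpha<1/2$, which is the whole range in which the latter is subquadratic.
- **Same limit laws.** Take $\varepsilon=1/(\sqrt n\log n)$ and $\delta=1/n$. In the cases above this changes only the logarithmic factors. Then $\sqrt n\,(\hat H-\mathrm{HSIC}_k(\hat{\mathbb P}_n))\to0$ in probability, along any sequence of distributions. By Slutsky's lemma, $\hat H$ inherits the rate in (2) and every limit law of the plug-in estimator on the scale $n^{-1/2}$. This includes the null limit of $n\,\mathrm{HSIC}_k^2(\hat{\mathbb P}_n)$ found by Pfister et al. (2018).
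- **Limitations.** The guarantee is additive. For large $M$ and narrow kernels, HSIC and its null fluctuations can be far below $n^{-1/2}$, and resolving them needs a smaller $\varepsilon$. We do not claim that the factor $\mathcal N^2$ is optimal. The constants are not optimized, and we have not studied floating-point behavior or run experiments.

## 5 Applications

### 5.1 Testing Joint Independence

Compute the features of each Nyström component once, presenting its column to the Nyström routine in an independent random order. Let $\hat H_0$ be the estimate on the data. Let $\hat H_1,\dots,\hat H_B$ be estimates, with fresh randomness, after independent uniform permutations within each column. Define

$$\hat p=\frac{1+\#\{b\in[B]:\hat H_b\ge\hat H_0\}}{B+1}.$$

Under joint independence the columns, with their features attached, are independent, and each is exchangeable. Hence $(\hat H_0,\dots,\hat H_B)$ is exchangeable and $\hat p$ is a valid $p$-value for every $n$.

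Let $H_0,\dots,H_B$ be the corresponding exact statistics. The hypothesis of Lemma 4.6 is preserved by permutations. So with probability at least $1-(B+1)\delta$, the comparison of $\hat H_b$ with $\hat H_0$ agrees with that of $H_b$ with $H_0$ whenever $|H_b-H_0|>2\varepsilon$.

### 5.2 Other Kernel Statistics

Letting the sign $w$ choose between two samples, Theorem 4.2 gives the same runtime for the maximum mean discrepancy of a product kernel.

It also covers the Lancaster interaction statistic (Sejdinovic et al., 2013) of rank-$r$ kernels. This is $\|\frac1n\sum_i\otimes_mu_m^i\|$, with centered features $u_m^i\in\mathbb R^r$. Put $\sigma^2=\frac1n\sum_i\prod_m\|u_m^i\|^2$, normalize the nonzero features, and give row $i$ the weight $w=\prod_m\|u^i_m\|/\sigma$. Accuracy $\sigma/\sqrt n$ then takes time $\tilde O(Mnr^2)$.

## A Appendix

### A.1 External Theorems and Lemmas

**Theorem A.1 (Wick's formula; see Terhal and DiVincenzo, 2002).** Let $a_1,\dots,a_N\in\mathbb R^r$. The number $\langle\Omega,\gamma(a_1)\cdots\gamma(a_N)\Omega\rangle$ is zero for odd $N$. For even $N$ it is the Pfaffian of the skew-symmetric matrix whose entries above the diagonal are

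$$A_{st}=\langle\Omega,\gamma(a_s)\gamma(a_t)\Omega\rangle=\sum_{l=1}^{r/2}(a_{s,2l-1}-\mathrm ia_{s,2l})(a_{t,2l-1}+\mathrm ia_{t,2l}).$$

An $N\times N$ Pfaffian can be computed in time $O(N^3)$ (Wimmer, 2012).

**Theorem A.2 (Recursive Nyström sampling; Musco and Musco, 2017).** Let $\mathbf K$ be the Gram matrix of $n$ points, let $\mu>0$ and $\delta\in(0,1/32)$, and suppose that $f=\operatorname{tr}(\mathbf K(\mathbf K+\mu\mathbf I)^{-1})\ge1/2$. With probability at least $1-3\delta$, recursive leverage score sampling selects $s=O(f\log(f/\delta))$ landmarks whose Nyström approximation satisfies $0\preceq\tilde{\mathbf K}\preceq\mathbf K\preceq\tilde{\mathbf K}+\mu\mathbf I$. On this event it uses $O(ns)$ kernel evaluations and $O(ns^2)$ time.

A factorization $\tilde{\mathbf K}=\mathbf V\mathbf V^{\mathsf T}$ with $\mathbf V\in\mathbb R^{n\times s}$ is obtained within the same time.

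**Theorem A.3 (Self-bounding functions; Boucheron et al., 2013, Theorem 6.12).** Let $f\ge0$ be a function of $n$ independent variables. Suppose there are functions $f_i$, not depending on the $i$-th variable, with $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le f$. Then for $t>0$,

$$\Pr(f\ge\mathbb Ef+t)\le\exp\big(-t^2/(2\mathbb Ef+2t/3)\big).$$

### A.2 Proofs

#### A.2.1 Proof of Lemma 3.1

Fix $m$ and let $z=(\xi_m(e_a))_{a\in[r]}\in\mathbb C^r$. Expanding the square shows that $\mathbb E|\xi_m(v)-z^{\mathsf T}v|^2=0$ for every unit vector $v$. Also $\mathbb E\|z\|^2=r$, so $\mathbb E\|z\|^4\ge r^2$.

For fixed $z$, the average of $|z^{\mathsf T}v|^4$ over the unit sphere is $(2\|z\|^4+|z^{\mathsf T}z|^2)/(r(r+2))$. Hence some $v_m$ has $\mathbb E|\xi_m(v_m)|^4\ge2r/(r+2)$. Independence gives the claim. ∎

#### A.2.2 Proof of Lemma 4.1

By (3), $\gamma(v)^*\gamma(v)=\|v\|^2I$, which gives the norm identity. For a diagonal matrix $\mathbf S$ of independent signs $s_a$,

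$$\mathbb E\,\gamma(\mathbf Sv)\gamma(\mathbf Sv')=\sum_{a,b}\mathbb E[s_as_b]\,v_av'_b\,\gamma_a\gamma_b=\langle v,v'\rangle I.$$

In the expression

$$\langle\Psi(\mathbf v),\Psi(\mathbf v')\rangle=\big\langle\Omega,\gamma(\mathbf S_1v_1)\cdots\gamma(\mathbf S_Mv_M)\gamma(\mathbf S_Mv_M')\cdots\gamma(\mathbf S_1v_1')\Omega\big\rangle,$$

average over $\mathbf S_M$, then over $\mathbf S_{M-1}$, and so on. Each step replaces the innermost pair by the scalar $\langle v_m,v_m'\rangle$. ∎

#### A.2.3 Proof of Lemma 4.2

**Second moment.** For nonempty $T$, some $\gamma_a$ anticommutes with $\gamma_T$. Indeed, take $a\in T$ if $|T|$ is even, and $a\notin T$ if $|T|$ is odd; the latter exists because $r$ is even. Hence $\operatorname{tr}\gamma_T=0$.

Since $\gamma_T^*\gamma_{T'}=\pm\gamma_{T\triangle T'}$, the $2^r=D^2$ matrices $\gamma_T/\sqrt D$ form an orthonormal basis of $\mathbb C^{D\times D}$. With the unit vector $g=U\Omega$, Parseval's identity for the matrix $Wg^*$ gives $\sum_T|\langle\gamma_Tg,W\rangle|^2=D\|W\|^2$. Dividing by $D^2$ proves the first claim.

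**Fourth moment.** The matrices $\Gamma_a=\gamma_a\otimes\gamma_a$ are commuting Hermitian involutions on $\mathcal F\otimes\mathcal F$, and every nonempty product of distinct ones is traceless. For $z\in\{\pm1\}^r$, the projection $\prod_a(I+z_a\Gamma_a)/2$ therefore has trace $2^{-r}D^2=1$. So there is an orthonormal basis $(f_z)$ with $\Gamma_af_z=z_af_z$.

From $\gamma_{2l}\Omega=\mathrm i\gamma_{2l-1}\Omega$ we get $\sum_a\Gamma_a(\Omega\otimes\Omega)=0$. Thus $\Omega\otimes\Omega$ lies in the span of the $f_z$ with $\sum_az_a=0$. Call these $\binom r{r/2}$ sign vectors balanced.

Conjugation by $(\gamma_a-\gamma_b)/\sqrt2$ sends $\gamma_a$ to $-\gamma_b$, sends $\gamma_b$ to $-\gamma_a$, and negates every other generator. Conjugation by its tensor square therefore exchanges $\Gamma_a$ and $\Gamma_b$ and fixes the rest. It follows that $U\otimes U$ permutes the $f_z$, up to phases, by a uniform permutation of the coordinates of $z$.

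Write $g\otimes g=\sum_zc_zf_z$. Permutations act transitively on balanced vectors, so $\mathbb E|c_z|^2=\binom r{r/2}^{-1}$ for balanced $z$, and $c_z=0$ otherwise. The matrix $\gamma_T\otimes\gamma_T$ multiplies $f_z$ by $\prod_{a\in T}z_a$, so averaging over $T$ removes all cross terms:

$$\mathbb E|\langle G,W\rangle|^4=\mathbb E|\langle G\otimes G,W\otimes W\rangle|^2=\sum_z\mathbb E|c_z|^2\,|\langle f_z,W\otimes W\rangle|^2\le\binom r{r/2}^{-1}\|W\|^4 .$$

The inequality $\binom r{r/2}\ge2^r/\sqrt{2r}$ completes the proof. ∎

#### A.2.4 Proof of Lemma 4.3

Let $\ell(b)$ be the index of the first nonzero coordinate of $b$. We maintain the matrix product in (4) in the form

$$c\,\gamma(b_1)\cdots\gamma(b_q),\qquad c\in\mathbb R,\quad\|b_j\|=1,\quad\ell(b_1)<\dots<\ell(b_q).\tag{9}$$

In particular $q\le r$. We start from $c=1$ and $q=0$.

To multiply (9) on the left by $\gamma(a)$, first absorb $\|a\|$ into $c$; if $a=0$, the whole product is zero. We then move the unit vector $a$ to the right. Suppose it stands immediately before position $j$, and that $\ell(a)$ exceeds the value of $\ell$ on all vectors to its left. There are three cases.

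1. If $j>q$ or $\ell(a)<\ell(b_j)$, insert $a$ at this position and stop.
2. If $a=\pm b_j$, delete both vectors, multiply $c$ by the sign, and stop.
3. Otherwise $a$ and $b=b_j$ span a plane $V$, and $l=\ell(b)\le\ell(a)$. Let $a'$ be the normalization of $a-(a_l/b_l)b$, where the subscript $l$ denotes a coordinate. Then $\ell(a')>l$. Put
$$b'=\langle b,a'\rangle a-\langle a,a'\rangle b+\langle a,b\rangle a'.$$
Replace the pair $(a,b)$ by $(b',a')$, and continue with $a'$ before position $j+1$.

We verify the third case. By (3), $\gamma(a)\gamma(b)\gamma(a')$ equals $\gamma(b')$ plus the antisymmetrized product of the three matrices. The latter vanishes because $a,b,a'$ are linearly dependent. Hence $\gamma(a)\gamma(b)=\gamma(b')\gamma(a')$, and $b'$ is a unit vector in $V$.

The vector $b'$ is not parallel to $a'$, since otherwise $\gamma(a)\gamma(b)=\pm I$ and $a=\pm b$. All vectors of $V$ vanish before coordinate $l$, and only the multiples of $a'$ also vanish at $l$. So $\ell(b')=l$, and the ordering is preserved.

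Each move costs $O(r)$ and there are at most $r$ moves per factor. The total is $O(Mr^2)$. Given (9), the number $\langle G,\Psi(\mathbf v)\rangle$ is $c$ times an expression as in Theorem A.1 with $N\le3r$. Forming the matrix and computing its Pfaffian cost $O(r^3)$. ∎

#### A.2.5 Proof of Lemma 4.4

Let $\theta=\|\mathbb EZ\|\in[0,1]$ and $L=\lceil\log_2(1/\eta)\rceil$. For $j\in\{0,\dots,L\}$, let $\bar Z,\bar Z'$ be independent averages of $4^j$ independent copies of $Z$, and let $\Phi$ be an independent sketch. Put $A=\operatorname{Re}\langle\Phi\bar Z,\Phi\bar Z'\rangle$. By linearity, $A$ is computable in time $O(c4^j)$.

Polarization gives $\mathbb EA=\theta^2$. The Cauchy–Schwarz inequality and (5) give

$$\mathbb EA^2\le\mathbb E\big[\|\Phi\bar Z\|^2\|\Phi\bar Z'\|^2\big]\le2\big(\mathbb E\|\bar Z\|^2\big)^2\le2(\theta^2+4^{-j})^2 .$$

The average of $\lceil288\cdot4^{-j}\eta^{-2}\rceil$ independent copies of $A$ thus has standard deviation at most $\frac\eta{12}(2^j\theta^2+2^{-j})$, and it costs $O(c\eta^{-2})$.

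Let $u_j$ be a median of $\lceil8\log((L+1)/\delta)\rceil$ such averages. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-\delta$ the value $t=\theta$ satisfies

$$|u_j-t^2|\le\tfrac\eta6\,(2^jt^2+2^{-j})\qquad\text{for all }j\in\{0,\dots,L\}.\tag{10}$$

Output any $t\in[0,1]$ satisfying (10), or $0$ if there is none. The constraints are linear in $t^2$, so this takes time $O(L)$.

Suppose that both $t$ and $\theta$ satisfy (10), and let $s=\max(t,\theta)$. If $s\le\eta$, then $|t-\theta|\le\eta$. Otherwise there is $j\in\{0,\dots,L\}$ with $2^{-j}\le s<2^{1-j}$, and

$$s\,|t-\theta|\le|t^2-\theta^2|\le\tfrac\eta3(2^js^2+2^{-j})\le\eta s .$$

Summing the costs over $j$ gives the stated runtime. ∎

#### A.2.6 Proof of Lemma 4.5

There are at most $2\sum_jR_j$ calls, so all of them succeed with probability at least $7/8$. For the analysis, let $\tilde t_j=t_j$ after a successful call and $\tilde t_j=\theta_\omega$ after a failed one, with $\tilde t_0=0$. Then $(\theta_\omega-2^{1-j})_+\le\tilde t_j\le\theta_\omega$ always, so

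$$0\le\theta_\omega^2-\tilde t_j^{\,2}\le2^{2-j}\theta_\omega\qquad(0\le j\le J).\tag{11}$$

Let $\tilde V$ be the double sum in (6) with $\tilde t$ in place of $t$. Its expectation telescopes to $\mathbb E\tilde t_J^{\,2}$. By (11) and $\mathbb E\theta_\omega\le\theta$,

$$|\mathbb E\tilde V-\theta^2|\le2^{2-J}\theta\le\varepsilon\theta/2 .$$

Also by (11), $|\tilde t_j^{\,2}-\tilde t_{j-1}^{\,2}|\le2^{3-j}\theta_\omega$. The summands are independent, so

$$\operatorname{Var}\tilde V\le\sum_{j=1}^J\frac{64\cdot4^{-j}\theta^2}{R_j}\le\frac{\varepsilon^2\theta^2}{32}.$$

If $\theta=0$, then $\tilde V=0$ almost surely. If $\theta>0$, Chebyshev's inequality gives $|\tilde V-\theta^2|\le\varepsilon\theta$ with probability at least $7/8$. In that event $|\tilde V_+^{1/2}-\theta|\le|\tilde V-\theta^2|/\theta\le\varepsilon$. When all calls succeed, $\hat\theta=\tilde V_+^{1/2}$. A union bound finishes the proof. ∎

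#### A.2.7 A Lemma for the Proof of Theorem 4.2

When $M$ is small compared with $r$, the Pfaffians would dominate the cost. In that range we iterate the sketch of Pagh (2013), following the recursive idea of Ahle et al. (2020). We include the short proof.

**Lemma A.1 (Iterated tensor sketch).** There is a sketch on $(\mathbb R^r)^{\otimes M}$ that can be drawn, and applied to $v_1\otimes\dots\otimes v_M$, in time $O(Mr+M^2\log M)$.

*Proof.* Let $b$ be the power of two in $[16M,32M)$. On a tensor product of two Euclidean spaces define

$$\Lambda(e_i\otimes e_j)=s_is'_j\,e_{h(i)+h'(j)\bmod b},$$

where the signs $s_i,s_j'$ and the values $h(i),h'(j)\in\mathbb Z_b$ are independent and uniform. Then

$$\|\Lambda W\|^2-\|W\|^2=\sum_{(i,j)\ne(i',j')}s_is_{i'}s'_js'_{j'}\,\chi_{iji'j'}\,W_{ij}W_{i'j'},$$

where each collision indicator $\chi$ has mean $1/b$ and is independent of the signs.

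Split the sum into the parts with $j=j'$, with $i=i'$, and with neither. These are centered and uncorrelated. The first part equals $\sum_{i\ne i'}s_is_{i'}1\{h(i)=h(i')\}\langle W_{i\cdot},W_{i'\cdot}\rangle$ and has variance at most $2\|W\|^4/b$. The same holds for the second. In the third, each monomial in the signs occurs four times, so by Cauchy–Schwarz its variance is at most $4\|W\|^4/b$. Hence $\operatorname{Var}\|\Lambda W\|^2\le8\|W\|^4/b$.

The same bound holds for $\Lambda\otimes I$: split $W$ into slices along the extra factor and add the standard deviations. Thus $\Lambda\otimes I$ preserves the expected squared norm and multiplies the fourth moment by at most $1+8/b$.

Now absorb the $M$ factors one at a time, using independent maps $\Lambda$. The composition satisfies (5), because $(1+8/b)^M\le e^{1/2}<2$. On an elementary tensor each step is a cyclic convolution, which costs $O(r+b\log b)$ by the fast Fourier transform. ∎

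#### A.2.8 Proof of Theorem 4.2

Let $\theta=\|\mathbb E[w\phi(Y)]\|$. Draw $\omega_1,\dots,\omega_M$ independently and put $\mathbf v(Y)=(v_m(Y_m,\omega_m))_{m}$. We define $\omega$, a random vector $Z_\omega$ and a sketch in two cases.

**Case $M\ge r^{3/2}$.** Let $\omega$ consist of the $\omega_m$ and the signs in (4), and put $Z_\omega=w\Psi(\mathbf v(Y))$. With $q=\lceil\sqrt{2r}\rceil$ independent test vectors, let

$$\Phi W=\sqrt{D/q}\,\big(\langle G_i,W\rangle\big)_{i\in[q]}.$$

By Lemma 4.2, $\|\Phi W\|^2$ has mean $\|W\|^2$ and variance at most $\sqrt{2r}\|W\|^4/q\le\|W\|^4$. So $\Phi$ is a sketch. By Lemma 4.3, computing $\Phi Z_\omega$ costs $O(\tau+Mr^2+r^{7/2})=O(\tau+Mr^2)$.

**Case $M<r^{3/2}$.** Let $\omega=(\omega_m)_m$ and $Z_\omega=w\cdot\otimes_mv_m(Y_m,\omega_m)$, and use the sketch of Lemma A.1. The cost is again $O(\tau+Mr^2)$, since $M\log M=O(r^2)$.

In both cases $\|Z_\omega\|\le|w|$ for **every** $\omega$; in the first case this is the norm identity of Lemma 4.1. Hence Lemma 4.4 applies conditionally on $\omega$, with $c=O(\tau+Mr^2)$, and estimates $\theta_\omega=\|\mathbb E[Z_\omega\mid\omega]\|\in[0,1]$. Drawing $\omega$ also costs $O(c)$.

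Let $(w',Y')$ be an independent copy of $(w,Y)$. By Fubini's theorem, (7) and Lemma 4.1,

$$\mathbb E\theta_\omega^2=\mathbb E\Big[ww'\prod_mk_m(Y_m,Y'_m)\Big]=\theta^2 .$$

Use Lemma 4.4 as the subroutine in (6). The reciprocals of its accuracy and failure probability are polynomial in $1/\varepsilon$, so a call at level $j$ costs $O(c4^jJ^2)$. Since $R_j4^j=O(J\varepsilon^{-2})$, the total cost is $O(c\varepsilon^{-2}J^4)$. By Lemma 4.5 the result is within $\varepsilon$ of $\theta$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ independent runs has the required confidence. ∎

#### A.2.9 Proof of Lemma 4.6

Put $\mathbf E_m=\mathbf K_m-\tilde{\mathbf K}_m\succeq0$. Choose vectors $\tilde f_m^i$ with Gram matrix $\tilde{\mathbf K}_m$ and vectors $g_m^i$ with Gram matrix $\mathbf E_m$. The direct sums $f_m^i=\tilde f_m^i\oplus g_m^i$ then have Gram matrix $\mathbf K_m$. Define

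$$A=\frac1n\sum_i\otimes_mf_m^i,\qquad B=\otimes_m\frac1n\sum_if^i_m .$$

Let $Q_m$ project the $m$-th tensor factor onto its second summand, and let $\Pi=\prod_m(I-Q_m)$. The original statistic is $\|A-B\|$ and the modified one is $\|\Pi(A-B)\|$. They differ by at most $\|(I-\Pi)(A-B)\|$.

Let $\mathbf L_m$ be the entrywise product of the $\mathbf K_l$, $l\ne m$. It is positive semidefinite with trace at most $n$. Since $\mathbf E_m\preceq n\lambda\mathbf I$,

$$\|Q_mA\|^2=n^{-2}\operatorname{tr}(\mathbf E_m\mathbf L_m)\le\lambda,\qquad\|Q_mB\|^2\le n^{-2}\mathbf 1^{\mathsf T}\mathbf E_m\mathbf 1\le\lambda .$$

The $Q_m$ are commuting orthogonal projections, so $I-\Pi\preceq\sum_mQ_m$. Therefore

$$\|(I-\Pi)(A-B)\|^2\le\sum_m\|Q_m(A-B)\|^2\le4M\lambda.\qquad∎$$

#### A.2.10 Proof of Theorem 4.3

Let $\lambda=\varepsilon^2/(16M)$ and $\mu=n\lambda$.

**Empirical effective dimension.** Fix a Nyström component $m$. Write $\varphi_i=\phi_m(x_m^i)$, $A=\mu I+\sum_i\varphi_i\otimes\varphi_i$ and $A_i=A-\varphi_i\otimes\varphi_i$. Put

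$$f=\operatorname{tr}\big(\mathbf K_m(\mathbf K_m+\mu\mathbf I)^{-1}\big)=\operatorname{tr}(I-\mu A^{-1}),\qquad f_i=\operatorname{tr}(I-\mu A_i^{-1}).$$

With $a_i=\langle\varphi_i,A_i^{-1}\varphi_i\rangle$, the Sherman–Morrison formula gives

$$0\le f-f_i=\frac{\mu\|A_i^{-1}\varphi_i\|^2}{1+a_i}\le\frac{a_i}{1+a_i}=\langle\varphi_i,A^{-1}\varphi_i\rangle .$$

The terms on the right are at most one and sum to $f$, so Theorem A.3 applies. The map $C\mapsto\operatorname{tr}(C(C+\lambda I)^{-1})$ is concave, so $\mathbb Ef\le\mathcal N_{X_m}(\lambda)$. Taking $t=\mathbb Ef+2\log(3M/\delta)$ and a union bound, with probability at least $1-\delta/3$ we have

$$f\le2\mathcal N_{X_m}(\lambda)+2\log(3M/\delta)$$

for all Nyström components.

**Marginal approximations.** If $\operatorname{tr}\mathbf K_m\le\mu$, set $\tilde{\mathbf K}_m=0$. Otherwise $f\ge\operatorname{tr}\mathbf K_m/(\operatorname{tr}\mathbf K_m+\mu)\ge1/2$, and we apply Theorem A.2 with parameter $\delta/(9M)$. For Fourier components set $\tilde{\mathbf K}_m=\mathbf K_m$; these matrices are never formed.

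Except on a further event of probability $\delta/3$, the hypothesis of Lemma 4.6 holds, all factors $\mathbf V_m$ have at most $r=\tilde O(\mathcal N)$ columns, and the time spent is $\tilde O(Mn\mathcal N^2)$. By Lemma 4.6, the modified statistic is within $\varepsilon/2$ of $\mathrm{HSIC}_k(\hat{\mathbb P}_n)$.

**Estimation.** Condition on the data and on the factors. Regard each Nyström matrix $\tilde{\mathbf K}_m$ as a kernel on $[n]$. The rows of $\mathbf V_m$ have norm at most one, because $\tilde{\mathbf K}_m\preceq\mathbf K_m$. So (7) holds for every component, with $\tau=O(Mr+d)$.

Apply Theorem 4.2 to the pair $(w,Y)$ of (8), with accuracy $\varepsilon/4$ and failure probability $\delta/3$. Let $\hat H$ be twice the output. It is within $\varepsilon/2$ of the modified statistic and costs $\tilde O((M\mathcal N^2+d)\varepsilon^{-2})$. A union bound completes the proof. ∎

#### A.2.11 Proof of Proposition 4.1

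For $p\in[1/8,1/2]$, let $\mathbb P^{(p)}$ put mass $1-p$ on $0\in\mathbb R^M$ and mass $p/M$ on each point $3e_m$. Let $\nu_p$ be $\mathbb P^{(p)}$ minus the product of its marginals, and put $H(p)=\mathrm{HSIC}_k(\mathbb P^{(p)})$.

**Two close parameters with separated values.** The signed measure $\nu_p$ has total mass zero and is positive only at the points $3e_m$. Hence

$$H(p)\le\|\nu_p\|_1=2p\big(1-(1-p/M)^{M-1}\big)\le2p^2,$$

so $H(1/8)\le1/32$.

The kernel $k$ is at most $e^{-9}$ on distinct points of $\{0,3\}^M$, so $H(p)^2\ge\nu_p(0)^2-4e^{-9}$. For $M\ge2$,

$$\nu_{1/2}(0)=\big(1-\tfrac1{2M}\big)^M-\tfrac12\ge\tfrac1{16}.$$

It follows that $H(1/2)>0.058$, and so $H(1/2)-H(1/8)>1/40$.

Split $[1/8,1/2]$ into $\lfloor1/(80\varepsilon)\rfloor$ equal intervals. The endpoints $p,p'$ of one of them satisfy

$$|H(p)-H(p')|>2\varepsilon,\qquad|p-p'|\le60\varepsilon .$$

The algorithm distinguishes these two parameters, so the laws of its transcript are at total variation distance at least $1/3$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $2/9$.

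**Information per entry.** A query is uninformative if the entry has been read before, or if a nonzero entry of its row has already been found. Otherwise, suppose that $j<M$ zeros of the row have been read. The answer is then nonzero with probability $b(p)=p/(M-jp)$.

On $[1/8,1/2]$ we have $1/(8M)\le b\le1/3$, and the derivative of $b$ is at most $4/M$. The conditional divergence of the answer is therefore at most

$$\frac{(b(p)-b(p'))^2}{b(p')(1-b(p'))}\le12M\Big(\frac{240\,\varepsilon}{M}\Big)^2 .$$

By the chain rule, $2/9\le12\cdot240^2\,Q\varepsilon^2/M$, which proves the claim. ∎
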